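# The Memory Cost of Feedback in Streaming Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A subspace anomaly detector scores each point against the principal subspace of the points it has already accepted, so its decisions select its own training data. Huang and Kasiviswanathan compare a sketched detector with the exact one on a common sequence of accepted points. We ask how much memory it takes to follow the exact detector when that sequence is not supplied. We consider worst-case streams in $\mathbf R^m$ on which the spectral tail of the exact detector is always at most $\tan^2\theta$ times its $k$th eigenvalue, for a fixed $\theta<\pi/4$ above the threshold angle. With a common history, $O(mk)$ words give any constant accuracy on these streams.

Without it, under the usual hard threshold, a randomized $p$-pass algorithm needs $\Omega(m^2/p)$ bits to reproduce 51% of the labels, even for $k=1$ and $O(m)$ points. Under a soft threshold whose weights decay exponentially at rate $\beta$, one-pass tracking to small constant accuracy has a phase transition at $a=\frac12\beta\tan2\theta=1$. For every $k\le m/2$, $O(mk)$ words suffice if $a<1$, and $\Omega(m^2)$ bits are needed if $a>1$. For $k=1$ and streams at most $R$ times as long as the training set, we determine the memory up to polylogarithmic factors. With $G=R^{\max\{a-1,0\}}$, it is $m\min\{m,G\}$ for deterministic algorithms and $m\min\{m,1+G/\sqrt m\}$ for randomized ones.

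## 1 Introduction

A system that monitors machines or network traffic must revise its notion of normal behavior as it runs, usually without labels. A natural policy is to learn from the points that the system itself has judged normal. Huang and Kasiviswanathan [7] follow this policy with a rank-$k$ subspace as the model. Their *global* detector uses the exact singular vectors of the accepted points, which takes $m^2$ words in dimension $m$. Their streaming detectors use a sketch with $\ell$ columns instead.

Theorems 13 and 21 of [7] compare the resulting scores when both detectors are given the same accepted points. In operation, however, each detector selects its own. An error in the subspace changes a decision, and the decision changes every later subspace. One would like to improve these theorems to a comparison of two detectors that each run on the raw stream.

In this paper, we determine when such an improvement is possible. We restrict attention to streams that favor sketching: the top $k$ eigenvalues dominate the whole tail at every timestep (Definition 1). Without feedback, a sketch with $k+O(1/\varepsilon)$ columns has error $\varepsilon$ on these streams. Any further cost is therefore due to feedback.

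**Our Contributions.** The threshold angle $\zeta$, the tail parameter $\theta$, the decay rate $\beta$ and the accuracy $\varepsilon$ are constants. In items (2) and (3), $\zeta<\theta<\pi/4$, $\varepsilon$ is small, and algorithms make one pass.

1. **Hard thresholds cannot be sketched.** For every $k\le m/2$, agreeing with the global detector of [7] on 51% of its labels takes $\Omega(m^2/p)$ bits in $p$ passes. For $k=1$ the hard streams have $O(m)$ points, so a one-pass algorithm must keep $\Omega(1)$ bits per input coordinate (Theorem 7).
2. **Soft thresholds have a critical steepness.** Suppose a point at angle $\psi>\zeta$ from the subspace is learned with weight $e^{-\beta(\psi-\zeta)}$, and put $a=\frac12\beta\tan2\theta$. If $a<1$, a sketch with $k+O(1)$ columns follows the global detector forever. If $a>1$, every algorithm needs $\Omega(m^2)$ bits on some streams of polynomial length. The critical value is the same for all $k\le m/2$ (Theorem 15).
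3. **The exponent is exactly $a-1$ at rank one.** Let $k=1$ and $a>1$, and let the stream be at most $R$ times as long as the training set. Then *Frequent Directions* with about $\min\{m,R^{a-1}\}$ columns is optimal among deterministic algorithms. Randomization replaces $R^{a-1}$ by $1+R^{a-1}/\sqrt m$ and can do no better. Both statements hold up to polylogarithmic factors (Theorem 14).

The lower bounds concern agreement with the global detector on worst-case streams. They do not measure accuracy against ground-truth labels.

## 2 Related Work

*Frequent Directions* is due to Liberty [11], and Ghashami *et al.* [6] proved it space optimal for covariance approximation. The work closest to ours, after [7], is by Sharan *et al.* [16]. They approximate subspace anomaly scores in $O(m)$ words when the rank, relative gap, stable rank and accuracy are constant, and they prove an $\Omega(m)$ lower bound. Their subspace is fitted to all points, so there is no feedback. Under spectral assumptions at least as strong, we show that feedback raises the cost to $\Omega(m^2)$.

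Woodruff [18] and Price and Xun [13] prove lower bounds for streaming low-rank approximation and PCA. We borrow their device of appending points that match a known part of a stored row, so that the top eigenvector reveals the rest of the row. Their bounds become quadratic only when the accuracy is polynomially small or the stable rank is polynomially large. Here both are constant.

Feng *et al.* [5] analyze, on contaminated random data, an online PCA algorithm that admits each point with a probability depending on its current fit. Rubinstein *et al.* [15] and Kloft and Laskov [10] show how an attacker can gradually move a self-updating detector, and the last step of Theorem 7 uses this idea. These works do not give memory lower bounds.

In adversarially robust streaming [3, 9], the input reacts to the outputs of the algorithm. Our inputs are fixed in advance, and the feedback is part of the function being computed. Our randomized algorithm nevertheless faces a similar dependence, and like [3] it uses independent copies of a sketch. We arrange the copies as a Picard iteration. Each copy applies a random estimator [1] to the residual of a low-rank approximation, as Hutch++ [12] does for traces. The distinction between answering one quadratic query and answering all of them was studied by Andoni *et al.* [2].

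## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms. For $C\succeq0$, the eigenvalues are $\lambda_1(C)\ge\lambda_2(C)\ge\cdots$, and $T_k(C)=\sum_{i>k}\lambda_i(C)$. The angle between a unit vector $y$ and a subspace $U$ is $\angle(y,U)\in[0,\pi/2]$, so the anomaly score of [7] is $\sin\angle(y,U)$. For subspaces of equal dimension, $\angle(U,V)$ is the largest principal angle. It is a metric, and $|\angle(y,U)-\angle(y,V)|\le\angle(U,V)$. Inside an angle, a vector stands for its span.

The letters $c,K$ denote positive constants that may change between occurrences. They depend only on $\zeta,\theta,\beta$, and in upper bounds also on $\varepsilon$. The notation $\tilde O$ hides powers of $\log(mn)$, where $n$ is the number of points. In lower bounds, $m$ is sufficiently large.

**Theorem 1** ([11, 6]). *Given vectors $\sqrt{w_y}\,y$ one at a time, Frequent Directions of width $\ell$ deterministically maintains $B\in\mathbf R^{m\times\ell}$ such that, for $\Sigma=\sum w_yyy^\top$ and every $0\le k<\ell$,*
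$$0\preceq\Sigma-BB^\top\preceq\frac{T_k(\Sigma)}{\ell-k}\,I.$$

In particular, width $m+1$ is exact.

**Theorem 2** ([8, 14]). *Deciding with probability $2/3$ whether two subsets of an $s$-element set intersect takes $\Omega(s)$ bits of communication, with any number of rounds.*

We use two other standard facts. There is an absolute constant $K_1$ such that, for $\ell\le d$, at least half of the matrices in $\{\pm1\}^{\ell\times d}$ have norm at most $K_1\sqrt d$ [17, Theorem 4.4.5]. The top-$k$ eigenspaces of symmetric matrices $C$ and $C+E$ make an angle whose sine is at most $2\|E\|/(\lambda_k(C)-\lambda_{k+1}(C))$ [4].

**Claim 3.** *Let $C\succeq0$ and let $v$ be a unit vector. Put $P=I-vv^\top$, $b=PCv$ and $D=PCP$. If $v^\top Cv>\|D\|$, then $\lambda=\lambda_1(C)$ is simple and has an eigenvector $v+x$ with $x\perp v$, where*
$$x=(\lambda I-D)^{-1}b,\qquad\lambda=v^\top Cv+b^\top x,\qquad\|x\|\le\frac{\|b\|}{v^\top Cv-\|D\|}.$$

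*Proof.* Since $\lambda\ge v^\top Cv>\|D\|$, no top eigenvector is orthogonal to $v$. Hence $\lambda$ is simple. Now project $C(v+x)=\lambda(v+x)$ onto $v$ and onto $v^\perp$. □

In particular, let $v$ be the top eigenvector of $C'\succeq0$, and let $u$ be that of $C'+E\succeq0$. Whenever the denominator is positive,
$$\tan\angle(u,v)\le\frac{\|PEv\|}{\lambda_1(C')-\lambda_2(C')-2\|E\|}.\tag{1}$$

## 4 Streaming Anomaly Detection with Feedback

We first define the task and an encoding shared by the lower bounds. We then treat hard thresholds, soft thresholds, and the matching algorithm.

**Tracking Task.** A stream consists of a training batch $Y_0$ followed by batches $Y_1,Y_2,\dots$, all made of unit vectors in $\mathbf R^m$. If it has $n$ points in total, its *horizon* is $n/|Y_0|$. Given a *gate* $\varphi:[0,\pi/2]\to[0,1]$, the global detector computes
$$C_0=\sum_{y\in Y_0}yy^\top,\qquad C_t=C_{t-1}+\sum_{y\in Y_t}w_yyy^\top,\qquad w_y=\varphi(\angle(y,U_{t-1})),$$
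where $U_t$ is the top-$k$ eigenspace of $C_t$. Training points have weight $w_y=1$. Fix $\zeta\in(0,\pi/4)$.

- The *hard gate* is $1$ for $\psi\le\zeta$ and $0$ otherwise. Points of weight $0$ are labeled anomalous. This is Algorithm AnomDetect of [7], with GlobalUpdate and score threshold $\sin\zeta$.
- The *soft gate* is $\varphi(\psi)=\exp(-\beta\max\{\psi-\zeta,0\})$, where $\beta>0$.

**Definition 1.** *For $\theta<\pi/4$, a stream is $\theta$-concentrated if $\lambda_k(C_0)>0$ and $T_k(C_t)\le\tan^2\theta\,\lambda_k(C_t)$ for all $t\ge0$.*

**Definition 2.** *An algorithm $\varepsilon$-tracks the global detector if, after each batch $t\ge0$, it outputs a $k$-dimensional subspace within angle $\varepsilon$ of $U_t$.*

A randomized algorithm must succeed with probability $2/3$ on each fixed stream. Points are read one at a time, and memory is the state retained between points, from which the output subspaces are computed. The parameters are known in advance, as are upper bounds on the length and horizon.

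If the weights $w_y$ were supplied, Theorem 1 and [4] would give $\varepsilon$-tracking of $\theta$-concentrated streams with width $k+O(1/\varepsilon)$.

For $k=1$ we write $u_t$ for the unit top eigenvector of $C_t$, $W_t=\operatorname{tr}C_t$ and $T_t=T_1(C_t)$. Concentration then says that $T_t\le W_t\sin^2\theta$. Moreover,
$$T_t=\min_{\|v\|=1}\sum_{s\le t}\sum_{y\in Y_s}w_y\sin^2\angle(y,v),\tag{2}$$
and the minimum is attained at $u_t$. Lower bounds pass from rank one to rank $k$ by padding.

**Claim 4.** *Take a stream of $n$ points in $\mathbf R^{m-k+1}$ that is $\theta$-concentrated for rank one. Add to its training batch $n$ copies of each of $k-1$ new coordinate vectors. The result is $\theta$-concentrated for rank $k$, all weights are unchanged, and $U_t$ is spanned by $u_t$ and the new vectors.*

*Proof.* The new eigenvalues equal $n\ge\lambda_1(C_t)$, and the old points are orthogonal to the new vectors. The claim follows by induction on $t$. □

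**Our Encoding.** Let $k=1$, $d=\lfloor(m-2)/3\rfloor$, $1\le\ell\le d$ and $\alpha=\zeta/2$. In $\mathbf R^m$, choose orthonormal vectors $e_0,\dots,e_\ell,e_*$ and a copy of $\mathbf R^d\times\mathbf R^\ell$ orthogonal to them. We identify $\mathbf R^d$ with the first factor.

For $X\in\mathbf R^{\ell\times d}$ with $\|X\|\le1$, let $g_1,\dots,g_\ell$ be the rows of $[X\mid(I-XX^\top)^{1/2}]$. They are orthonormal. The *prefix for $X$* has $N=K_0\ell$ copies of $e_0$ as its training batch, followed by the $2\ell$ points
$$\cos\alpha\,e_0\pm\sin\alpha\,(e_i+g_i)/\sqrt2,\qquad1\le i\le\ell.$$
We also use *steering points* $s_i^\pm=\cos\alpha\,e_0\pm\sin\alpha\,e_i$. Unless stated otherwise, every point after training forms its own batch.

Choose the integer $K_0\ge50$ so that $5/(K_0-10)\le\frac14\sin\zeta$. While at most $5\ell$ points have followed the training batch, (1) gives
$$\tan\angle(u_t,e_0)\le\tfrac14\sin\zeta.\tag{3}$$
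During this period, every point at angle $\alpha$ from $e_0$ has weight $1$ under either gate. The covariance after the prefix is therefore
$$(N+2\ell\cos^2\alpha)\,e_0e_0^\top+\sin^2\alpha\sum_i(e_i+g_i)(e_i+g_i)^\top.\tag{4}$$

### 4.1 Hard Thresholds

Alice holds $A\in\{0,1\}^{d\times d}$ and Bob holds $Z\in\{0,1\}^{d\times d}$. They must decide whether the matrices *intersect*, that is, have a $1$ in a common position. After reserving a column in which $A$ is $0$ and $Z$ is $1$, we may assume that no row $Z_i$ is zero.

Alice's part of the stream is the prefix for $X=A/d$, with $\ell=d$. Put $q_i=Z_i/\|Z_i\|\in\mathbf R^d$. For $i=1,\dots,d$, Bob appends the three points
$$s_i^+,\qquad\cos\gamma_i\,e_0+\sin\gamma_i\,(q_i+e_*)/\sqrt2,\qquad s_i^-.$$
We call the middle point a *probe*. By (3), all steering points are accepted.

**Lemma 5.** *There are angles $\gamma_i\in(\alpha,\pi/3)$, independent of $A$, such that some probe is accepted if and only if $A$ and $Z$ intersect.*

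*Proof.* Suppose that no probe before the $i$th has been accepted. Just after $s_i^+$, the span of $e_0,e_i,g_i$ is invariant under the covariance, which acts on it by
$$\begin{pmatrix}N+(2d+2i-1)\cos^2\alpha&\cos\alpha\sin\alpha&0\\\cos\alpha\sin\alpha&2\sin^2\alpha&\sin^2\alpha\\0&\sin^2\alpha&\sin^2\alpha\end{pmatrix}.$$
The trace on the orthogonal complement is at most $5d<N$. So the top eigenvector is the unit Perron vector $(\nu_0,\nu_1,\nu_2)$ of this matrix. Its entries are positive and independent of $A$. By (3), $\nu_0\ge\cos\alpha$ and $\nu_2\le1/4$.

Choose $\gamma_i$ to solve
$$\nu_0\cos\gamma+\tfrac12\nu_2d^{-3/2}\sin\gamma=\cos\zeta.$$
A solution exists in $(\alpha,\pi/3)$, since the left side is at least $\cos^2\alpha>\cos\zeta$ at $\alpha$ and at most $5/8<\cos\zeta$ at $\pi/3$.

The inner product of the probe with the top eigenvector is $\nu_0\cos\gamma_i+\nu_2\langle g_i,q_i\rangle\sin\gamma_i/\sqrt2$. Here $\langle g_i,q_i\rangle$ is $0$ if the $i$th rows are disjoint, and at least $d^{-3/2}$ otherwise. So the probe is accepted exactly when these rows intersect. Induction up to the first intersecting row proves the lemma. □

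Write $y(\psi)=\cos\psi\,e_0+\sin\psi\,e_*$, and let $u$ be the top eigenvector after the last steering point.

**Lemma 6.** *If $A$ and $Z$ are disjoint, then $u=\pm e_0$. Otherwise $\angle(y(\zeta),u)\le\zeta-c_1/N$, for a constant $c_1=c_1(\zeta)\in(0,1)$.*

*Proof.* Apply Claim 3 with $v=e_0$. The contributions of the paired points to $b$ cancel, leaving
$$b=\sum_{i\text{ accepted}}\cos\gamma_i\sin\gamma_i\,(q_i+e_*)/\sqrt2.$$
In the disjoint case $b=0$. Otherwise $\|b\|\ge c$ and $\langle b,e_*\rangle\ge\|b\|/\sqrt2$.

We have $\lambda x=b+Dx$, with $\|D\|\le5d\le\lambda/10$ and $\lambda\le2N$. Thus $0.9\lambda\|x\|\le\|b\|\le1.1\lambda\|x\|$. It follows that $\|x\|\ge c/N$ and
$$\langle x,e_*\rangle\ge(0.9/\sqrt2-0.1)\|x\|\ge\|x\|/2.$$
Since $\|x\|\le\frac14\sin\zeta$ by (3),
$$\cos\angle(y(\zeta),u)\ge\frac{\cos\zeta+\frac12\|x\|\sin\zeta}{\sqrt{1+\|x\|^2}}\ge\cos\zeta+\tfrac12\|x\|\sin\zeta-\|x\|^2\ge\cos\zeta+\frac{c_1}N.$$
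The cosine is decreasing and $1$-Lipschitz, which gives the result. □

It remains to turn this small difference into a large one.

**Theorem 7.** *Fix $\zeta\in(0,\pi/4)$, let $1\le k\le m/2$, and use the hard gate. Suppose that a randomized $p$-pass algorithm, during its last pass, either $0.7$-tracks the global detector or labels the non-training points as they arrive and agrees with the global detector on 51% of them. Then it needs $\Omega(m^2/p)$ bits. This holds even on $\zeta$-concentrated streams with $O(km)$ points and horizon $O(1)$.*

*Proof.* By Claim 4 we may take $k=1$. Choose angles $\zeta+c_1/N=\psi_1<\dots<\psi_J=\pi/2$, with consecutive differences at most $\zeta/2$ and $J\le\pi/\zeta+2$. For $j=1,\dots,J$, Bob appends a block of $L^jN$ copies of $y(\psi_j)$. Here $L=L(\zeta)$ is an integer with $4/(L-8)\le\min\{\zeta/2,0.01\}$ and $L>8$.

The stream has $O(m)$ points and constant horizon. It is $\zeta$-concentrated, because $T_0=0$ and, by (2), an accepted point increases $T_t$ by at most $\sin^2\zeta$.

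If $A$ and $Z$ are disjoint, all blocks are rejected and the final direction is $e_0$.

Suppose they intersect. By Lemma 6, the first copy of $y(\psi_1)$ is accepted. Accepting a point never increases its angle to the top eigenvector. Indeed, if $u$ and $u'$ are top eigenvectors of $C$ and $C+yy^\top$, adding their two optimality inequalities gives $\langle y,u'\rangle^2\ge\langle y,u\rangle^2$. So a block is accepted in full once its first point is.

At most $4L^{j-1}N$ points precede block $j$. By (1), accepting that block leaves the top eigenvector within angle $4/(L-8)$ of $y(\psi_j)$. The next block is then accepted too. By induction all blocks are accepted, and the final direction is within $0.01$ of $e_*$.

The two possible final directions are more than $1.4$ apart, and the last block contains at least 99% of the points. So either the final output or the majority label on the last block decides intersection. The players simulate $p$ passes by exchanging the memory $2p-1$ times, and Theorem 2 applies. □

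### 4.2 Soft Thresholds

The construction above places points very close to the threshold, so one may hope that a continuous gate removes the difficulty. For the rest of the paper we use the soft gate, fix $\theta\in(\zeta,\pi/4)$, and set
$$a=\tfrac12\beta\tan2\theta.$$

Take the prefix for $X$ and append $\ell$ copies of $s_i^+$. Denote the resulting covariance by $C_*$ and its trace by $W_*=N+3\ell$. The compression of $C_*$ to the span of $e_0,e_i$ does not depend on $X$. Let $v=\cos\gamma\,e_0+\sin\gamma\,e_i$ be its top eigenvector. As in (3), $|\gamma|\le\zeta/4$. The off-diagonal entry is $\ell\cos\alpha\sin\alpha$, so $\tan2\gamma\ge\sin\zeta/(K_0+3)$ and $\gamma\ge c$.

Choose a unit vector $z\in\mathbf R^d$, and append any number of copies of the two-point batch
$$y^\pm=\cos\theta\,v\pm\sin\theta\,z.$$
The batch is symmetric about $v$, but the gate favors the point toward which the detector already leans.

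**Lemma 8.** *This stream is $\theta$-concentrated. If $a>1$ and $\chi=\langle z,g_i\rangle>0$, then after each two-point batch,*
$$\langle u_t,v\rangle\langle u_t,z\rangle\ge c\min\Big\{1,\ \frac\chi\ell\Big(\frac{W_t}{W_*}\Big)^{a-1}\Big\}.$$

*Proof.* We drop the index $t$ and use the notation of Claim 3 for the vector $v$. Every point of the stream is within angle $\theta$ of $v$. So at all times $T\le\operatorname{tr}D\le W\sin^2\theta$ and $v^\top Cv-\|D\|\ge W\cos2\theta$. This proves concentration and shows that Claim 3 applies.

By (4), $b_*=\sin^2\alpha\sin\gamma\,g_i$. Let $w^\pm$ be the weights of $y^\pm$ in a batch. At later times,
$$b=b_*+\tau z,\qquad D=D_*+\mu zz^\top,\qquad v^\top Cv=v^\top C_*v+(W-W_*)\cos^2\theta,$$
where $\mu=(W-W_*)\sin^2\theta$ and $\tau=\sin\theta\cos\theta\sum(w^+-w^-)$, summed over the batches so far. Define
$$\xi=\langle z,x\rangle,\qquad\sigma=\langle z,b\rangle=\sigma_*+\tau,\qquad r=\sigma/W,\qquad\rho=r+W_*/W.$$
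Initially $r=r_*\ge c\chi/\ell$, and always $r\le1$.

*The sign persists.* Suppose $\tau\ge0$. The eigenvector equation reads
$$(\lambda I-D_*)x=b_*+(\tau+\mu\xi)z.$$
The span of $e_0,e_i,g_i$ is invariant under $D_*$, and $z$ is orthogonal to $e_0$ and $e_i$. Therefore
$$z^\top(\lambda I-D_*)^{-1}g_i=\chi\,g_i^\top(\lambda I-D_*)^{-1}g_i\ge\chi/\lambda.$$
Put $h=z^\top(\lambda I-D_*)^{-1}z\ge1/\lambda$. We have $\mu h<1$, because $\mu+\|D_*\|\le\operatorname{tr}D<\lambda$. Solving for $x$ and taking the inner product with $z$ gives $(1-\mu h)\xi\ge\sigma/\lambda$. Hence
$$\xi\ge\frac\sigma{\lambda-\mu}\ge r>0.\tag{5}$$
So $w^+\ge w^-$ in the next batch. By induction, $\sigma$ never decreases and (5) always holds.

*The rate of growth.* Since $\|b\|\le1+\tau\le\rho W$, Claim 3 gives $\|x\|\le K\rho$ and
$$\lambda-\mu\le W_*+W\cos2\theta+\|b\|\|x\|\le(1+K\rho)W\cos2\theta.\tag{6}$$
Suppose $\rho$ is small. The angles $\psi^\pm=\angle(y^\pm,u)$ are within $\|x\|$ of $\theta$, so both exceed $\zeta$. Also
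$$\cos\psi^+-\cos\psi^-=\frac{2\xi\sin\theta}{\sqrt{1+\|x\|^2}}.$$
The mean value theorem, (5) and (6) give $\psi^--\psi^+\ge2(1-K\rho)r/\cos2\theta$. Writing $\Delta$ for the change caused by the next batch, we get
$$\Delta\sigma=\sin\theta\cos\theta\,\tanh\Big(\frac{\beta(\psi^--\psi^+)}2\Big)\Delta W\ge a(1-K\rho)\,r\,\Delta W.$$
Since $\Delta W/W\le2/W\le\rho$, there is a constant $\rho_0\in(0,1)$ such that, whenever $\rho\le2\rho_0$,
$$\Delta\ln r\ge(a-1-K\rho)\,\Delta\ln W\ge\frac{a-1}2\,\Delta\ln W.\tag{7}$$

*Summing the errors.* Up to the first time at which $W\ge W_*/\rho_0$, the monotonicity of $\sigma$ gives $r\ge cr_*$. From then on, (7) applies to every step that starts with $r\le\rho_0$. Over the initial run of such steps,
$$\sum r\,\Delta\ln W\le\frac2{a-1}\sum r\,\Delta\ln r\le\frac2{a-1}\sum\Delta r\le\frac2{a-1},$$
and
$$\sum\frac{W_*}W\,\Delta\ln W\le W_*\sum\frac{\Delta W}{W^2}\le2.$$
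Summing the first inequality of (7) therefore gives $r\ge cr_*(W/W_*)^{a-1}$ throughout this run.

If the run ends, then $r>\rho_0$ at that time. No step reduces $r$ by more than a factor of $2$, and $r$ increases whenever $r\le\rho_0$. So $r\ge\rho_0/2$ from then on.

In every case $r\ge c\min\{1,r_*(W/W_*)^{a-1}\}$. Finally, $\langle u,v\rangle\langle u,z\rangle=\xi/(1+\|x\|^2)\ge cr$. □

Replacing $z$ by $-z$ leaves the batches unchanged. So for $\chi<0$ the product is negative, and its absolute value obeys the same bound with $|\chi|$.

**Proposition 9.** *Let $k=1$, $a>1$ and $R\ge2$. There is $\varepsilon_0=\varepsilon_0(\zeta,\theta,\beta)>0$ with the following property. One-pass $\varepsilon_0$-tracking of $\theta$-concentrated streams with horizon at most $R$ and $O(mR)$ points takes $\Omega(m\min\{m,R^{a-1}\})$ bits deterministically, and $\Omega(m\min\{m,1+R^{a-1}/\sqrt m\})$ bits with randomization.*

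*Proof.* First, $\Omega(m)$ bits are needed for every value of $a$. Let the stream be a single training point, drawn from $2^{\Omega(m)}$ unit vectors with pairwise angles at least $\pi/3$. The output identifies the point, and Fano's inequality applies.

Let $\mathcal A$ be the set of matrices in $\{\pm1\}^{\ell\times d}$ of norm at most $K_1\sqrt d$, so that $|\mathcal A|\ge2^{\ell d-1}$. Encode $A\in\mathcal A$ by the prefix for $X=A/(K_1\sqrt d)$. Continue as in Lemma 8, with as many batches as horizon $R$ allows. All weights are at least $e^{-\beta\pi/2}$, so at the end $W/W_*\ge cR$.

If $|\chi|R^{a-1}/\ell\ge1/(2K_1)$, the final value of $\langle u,v\rangle\langle u,z\rangle$ has the sign of $\chi$ and absolute value at least a constant $c_2$. Moving $u$ through an angle $\varepsilon$ changes this product by at most $\varepsilon$. So for $\varepsilon_0<c_2$, the output reveals the sign of $\chi$. The continuation depends only on $i$ and $z$. Let $S$ be the number of bits of memory.

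*Deterministic algorithms.* Take $\ell=\min\{d,\lfloor R^{a-1}\rfloor\}$. A Hamming ball of radius $\ell d/4$ has at most $2^{0.82\ell d}$ elements. If $S<0.18\ell d-1$, two matrices $A,A'\in\mathcal A$ at distance more than $\ell d/4$ leave the same state after their prefixes. They differ in at least $d/4$ positions of some row $i$. Take $z=(A_i-A_i')/\|A_i-A_i'\|$. Then $\chi\ge1/(2K_1)$ for $A$ and $\chi\le-1/(2K_1)$ for $A'$. The two outputs are equal, which is a contradiction.

*Randomized algorithms.* By the first paragraph we may assume $R^{a-1}\ge\sqrt d$. Take $\ell=\min\{d,\lfloor R^{a-1}/\sqrt d\rfloor\}$, and let $A$ be uniform in $\mathcal A$. If $z$ is the $j$th coordinate vector of $\mathbf R^d$, then $\chi=A_{ij}/(K_1\sqrt d)$. So each entry of $A$ can be recovered with probability $2/3$ from the state after the prefix and the random coins. Let $h_2$ be the binary entropy. Fano's inequality and subadditivity give $S\ge\ell d-1-\ell d\,h_2(1/3)=\Omega(\ell d)$. □

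### 4.3 Sketching Algorithm

The deterministic lower bound is attained by the sketched detector of [7], run with the soft gate and a suitable width. The randomized algorithm is deferred to Appendix A.

> **Algorithm 1: GatedSketch** (processing batch $t$)
>
> **Input:** $Y_t$, a *Frequent Directions* sketch $B$ of width $\ell$, and the subspace $V_{t-1}$.
>
> 1. For each $y\in Y_t$, set $\hat w_y\leftarrow\varphi(\angle(y,V_{t-1}))$, or $\hat w_y\leftarrow1$ if $t=0$, and insert $\sqrt{\hat w_y}\,y$ into $B$.
> 2. Let $V_t$ be the span of the top $k$ left singular vectors of $B$.
>
> **Return:** $B$ and $V_t$.

### 4.4 Analysis of Algorithm GatedSketch

Let $k=1$ until Theorem 15, and fix a $\theta$-concentrated stream. The main difficulty is drift. The effect of a wrong weight at time $s$ on the direction at time $t$ depends on the angle of the point to $u_t$, which may be much larger than its angle to $u_{s-1}$. We account for drift by measuring time with
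$$M_t=\frac12\Big(\frac{W_t-T_t}{\cos^2\theta}+\frac{T_t}{\sin^2\theta}\Big).$$
Both $W_t-T_t=\lambda_1(C_t)$ and $T_t$ are nondecreasing. Together with concentration, this gives
$$W_t/2\le M_t\le W_t,\qquad W_t-W_{t-1}\le2(M_t-M_{t-1}).\tag{8}$$
In particular, $M_t/M_0\le2R$ if the horizon is at most $R$.

**Lemma 10.** *Fix $t$ and put $\psi_y=\angle(y,u_t)$. If $0\le h_1\le\dots\le h_t$, then*
$$\sum_{s=1}^th_s\sum_{y\in Y_s}w_y\sin\psi_y\cos\psi_y\le\sin\theta\cos\theta\sum_{s=1}^th_s(M_s-M_{s-1}).$$

*Proof.* The sequence $(h_s)$ is a nonnegative combination of indicators of suffixes $\{j,\dots,t\}$, so it suffices to treat one suffix. Its total weight is $W_t-W_{j-1}$. The sum of $w_y\sin^2\psi_y$ over all batches up to $t$ is $T_t$. By (2), the batches before $j$ contribute at least $T_{j-1}$. So the suffix contributes at most $T_t-T_{j-1}$. Now sum the inequality
$$\frac{\sin\psi\cos\psi}{\sin\theta\cos\theta}\le\frac12\Big(\frac{1-\sin^2\psi}{\cos^2\theta}+\frac{\sin^2\psi}{\sin^2\theta}\Big)$$
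over the suffix with weights $w_y$. The right side is affine and increasing in $\sin^2\psi$, so the total is at most $M_t-M_{j-1}$. □

Put $\Gamma=\frac14\cos2\theta$, and call a nonzero $\Sigma\succeq0$ *gapped* if $\lambda_1(\Sigma)-\lambda_2(\Sigma)\ge\Gamma\operatorname{tr}\Sigma$. Suppose $\Sigma$ is gapped and $\ell\ge4/\Gamma$. By Theorem 1 and (1), the top direction of its sketch is then within angle $2/(\Gamma\ell)$ of its top eigenvector.

**Lemma 11.** *There is a constant $K_2$ such that the following holds with $H(f)=f+K_2f\min\{f,1\}$. Let $0\le f_1\le\dots\le f_t$. Suppose that weights $\hat w_y\in[e^{-\beta\pi/2},1]$ satisfy $|\ln(\hat w_y/w_y)|\le\beta f_s$ for $y\in Y_s$. Define*
$$\hat C_t=C_0+\sum_{s=1}^t\sum_{y\in Y_s}\hat w_yyy^\top,\qquad\Lambda_t=\frac a{M_t}\sum_{s=1}^tH(f_s)(M_s-M_{s-1}).$$
*If $\Lambda_t<\pi/2$, then $\hat C_t$ is gapped, and its top eigenvector is within angle $\Lambda_t$ of $u_t$.*

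*Proof.* Put $h_s=\exp(\beta\min\{f_s,\pi/2\})-1$, so that $|\hat w_y-w_y|\le h_sw_y$. Let
$$\bar h=\frac1{M_t}\sum_sh_s(M_s-M_{s-1}),\qquad E=\hat C_t-C_t.$$
Lemma 10 and (8) give
$$\|(I-u_tu_t^\top)Eu_t\|\le\bar hW_t\sin\theta\cos\theta,\qquad\|E\|\le\sum_y|\hat w_y-w_y|\le2\bar hW_t.$$
Let $\Psi(h)=\frac12\tan2\theta\,(h+Kh^2)$, where $K\ge2/\Gamma$ is so large that $\Psi(\Gamma/2)\ge\pi/2$. The numbers $h_s$ are bounded, and $h_s\le\beta f_s+O(f_s^2)$. So we can choose $K_2$ with $\Psi(h_s)\le aH(f_s)$. Since $\Psi$ is convex and $\Psi(0)=0$, it follows that $\Psi(\bar h)\le\Lambda_t$.

If $\Lambda_t<\pi/2$, then $\bar h<\Gamma/2$. The eigengap of $C_t$ is at least $W_t-2T_t\ge W_t\cos2\theta$. So $\hat C_t$ has eigengap at least $\frac12W_t\cos2\theta$ and trace at most $2W_t$, and it is gapped. By (1), the angle between the top eigenvectors is at most
$$\frac{\bar h\sin\theta\cos\theta}{\cos2\theta-4\bar h}\le\Psi(\bar h)\le\Lambda_t.\qquad\square$$

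Lemma 11 suggests bounding the error by the solution of
$$F(\omega)=\delta+\frac a\omega\int_1^\omega H(F(s))\,ds,\qquad\omega\ge1,\tag{9}$$
where $\delta$ is the error of the sketch itself.

**Claim 12.** *For $\delta>0$, equation (9) has a nondecreasing solution. Given $\varepsilon\in(0,1]$ and $R\ge2$, it satisfies $F(2R)\le\varepsilon$ when*
$$\delta=\begin{cases}c,&a<1,\\c/\ln^2R,&a=1,\\cR^{1-a},&a>1.\end{cases}$$

*Proof.* The equation is equivalent to
$$\frac{dF}{d\ln\omega}=aH(F)-F+\delta,\qquad F(1)=\delta.$$
This scalar equation is autonomous, and its right side is Lipschitz and initially positive. So the solution exists for all $\omega\ge1$ and is nondecreasing. For $F\le1$, the right side is $(a-1)F+aK_2F^2+\delta$.

If $a<1$, choose $f\le\varepsilon$ with $aK_2f\le(1-a)/2$, and put $\delta=(1-a)f/2$. The right side is nonpositive at $f$, so $F$ never exceeds $f$.

If $a=1$, take $\delta\le\varepsilon^2/4$. The right side is at most $(K_2+1)\delta$ while $F\le\sqrt\delta$. Reaching $\sqrt\delta$ therefore requires $\ln\omega\ge c/\sqrt\delta$.

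If $a>1$, put $\bar F=F+\delta/(a-1)$. While $F\le\varepsilon$, the right side is at most $(a-1)\bar F(1+K\bar F)$. Reaching $\varepsilon$ therefore requires
$$(a-1)\ln\omega\ge\int\frac{d\bar F}{\bar F(1+K\bar F)}\ge\int\Big(\frac1{\bar F}-K\Big)d\bar F\ge\ln\frac\varepsilon\delta-O(1).\qquad\square$$

**Proposition 13.** *Let $k=1$, and take $\delta$ from Claim 12. With $\ell=\min\{m+1,\lceil4/(\Gamma\delta)\rceil\}$, Algorithm GatedSketch $\varepsilon$-tracks every $\theta$-concentrated stream of horizon at most $R$.*

*Proof.* We show by induction that $\angle(V_t,u_t)\le F(M_t/M_0)$, which is at most $\varepsilon$. The function $\ln\varphi$ is $\beta$-Lipschitz. So the induction hypothesis lets us apply Lemma 11 with $f_s=F(M_{s-1}/M_0)$. The sum defining $\Lambda_t$ is a lower Riemann sum for the integral in (9), and hence $\Lambda_t\le F(M_t/M_0)-\delta<\pi/2$. Thus $\hat C_t$ is gapped, and sketching it adds at most $\delta$ to the angle. The case $t=0$ is the same, with $\Lambda_0=0$. □

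Combining Propositions 9 and 13 with Appendix A gives the rank-one result.

**Theorem 14.** *Fix $0<\zeta<\theta<\pi/4$, $\beta>0$ and a sufficiently small $\varepsilon>0$. Use the soft gate with $k=1$, and for $R\ge2$ put $G=R^{\max\{a-1,0\}}$. Up to powers of $\log(mn)$, the number of bits needed for one-pass $\varepsilon$-tracking of $\theta$-concentrated streams with horizon at most $R$ and at most $n$ points, where $n\ge K_0mR$, is*
$$m\min\{m,G\}\quad\text{for deterministic algorithms,}$$
$$m\min\{m,1+G/\sqrt m\}\quad\text{for randomized algorithms.}$$

The transition at $a=1$ does not depend on the rank.

**Theorem 15.** *Fix $\zeta,\theta,\beta,\varepsilon$ as in Theorem 14, use the soft gate, and let $1\le k\le m/2$.*

1. *If $a<1$, GatedSketch with $\ell=k+O(1)$ $\varepsilon$-tracks every $\theta$-concentrated stream, whatever its length.*
2. *If $a>1$, randomized one-pass $\varepsilon$-tracking takes $\Omega(m^2)$ bits on $\theta$-concentrated streams with $O(km^{1+3/(2a-2)})$ points.*

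*Proof.* Part 2 follows from Proposition 9 with $R^{a-1}=m^{3/2}$, together with Claim 4.

For part 1, suppose that $\angle(V_s,U_s)\le\varepsilon$ for all $s<t$. Put $C=C_t$ and $h=e^{\beta\varepsilon}-1$. Let $\hat C=C+E$ be the covariance formed with the weights of the algorithm. Then $-hC\preceq E\preceq hC$, so $E=C^{1/2}\Theta C^{1/2}$ for some $\Theta$ with $\|\Theta\|\le h$.

Let $U$ hold the top $k$ orthonormal eigenvectors of $C$, and let $Q$ hold the bottom $m-k$ of $\hat C$. Write $CU=U\Lambda$ and $\hat CQ=Q\hat\Lambda$. From $Q^\top EU=\hat\Lambda Q^\top U-Q^\top U\Lambda$ we obtain
$$Q^\top U=\hat\Lambda(Q^\top U)\Lambda^{-1}-(Q^\top C^{1/2})\,\Theta\,U\Lambda^{-1/2}.$$
Concentration gives $\|\hat\Lambda\|\le(1+h)\tan^2\theta\,\lambda_k(C)$. Since $(1-h)C\preceq\hat C$, we also have $\|Q^\top C^{1/2}\|^2\le\|\hat\Lambda\|/(1-h)$. Therefore
$$\|Q^\top U\|\le\frac{h\tan\theta\sqrt{(1+h)/(1-h)}}{1-(1+h)\tan^2\theta}=a\varepsilon+O(\varepsilon^2),$$
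where the implied constant depends only on $\beta$ and $\theta$. The left side is the sine of the angle between the two top-$k$ eigenspaces. For small $\varepsilon$, this angle is at most $(1+a)\varepsilon/2$.

Finally, $T_k(\hat C)\le2\lambda_k(C)$ and $\lambda_k(\hat C)-\lambda_{k+1}(\hat C)\ge c\lambda_k(C)$. By Theorem 1 and [4], sketching adds at most $K/(\ell-k)$ to the angle. Choosing $\ell$ so that this is at most $(1-a)\varepsilon/2$ completes the induction. □

**Remark:** In [7], batches typically have more than $m$ points. Repeating every point the same number of times within its batch only rescales each $C_t$. So the lower bounds also hold for large batches, with correspondingly longer streams and the same horizon.

## 5 Conclusion

For a hard threshold, the comparison in [7] cannot be extended to independently running detectors on worst-case streams with $o(m^2)$ bits, even when the spectrum is favorable throughout. For the exponential soft threshold on concentrated streams, the extension holds at every rank and for unlimited time if $\beta\tan2\theta<2$. It fails if $\beta\tan2\theta>2$, and at rank one we determined how the memory then grows with the horizon. The exact exponent and the critical case remain open for $k\ge2$, as does the cost of feedback on randomly ordered streams.

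## References

[1] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 58(1), 1999.

[2] A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. P. Woodruff, and Q. Zhang. On sketching quadratic forms. In *ITCS*, 2016.

[3] O. Ben-Eliezer, R. Jayaram, D. P. Woodruff, and E. Yogev. A framework for adversarially robust streaming algorithms. In *PODS*, 2020.

[4] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 7(1), 1970.

[5] J. Feng, H. Xu, S. Mannor, and S. Yan. Online PCA for contaminated data. In *NIPS*, 2013.

[6] M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff. Frequent Directions: Simple and deterministic matrix sketching. *SIAM J. Comput.*, 45(5), 2016.

[7] H. Huang and S. Kasiviswanathan. Streaming anomaly detection using randomized matrix sketching. *PVLDB*, 9(3), 2015. Theorem numbers refer to the manuscript version.

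[8] B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 5(4), 1992.

[9] H. Kaplan, Y. Mansour, K. Nissim, and U. Stemmer. Separating adaptive streaming from oblivious streaming. arXiv:2101.10836, 2021.

[10] M. Kloft and P. Laskov. Security analysis of online centroid anomaly detection. *JMLR*, 13, 2012.

[11] E. Liberty. Simple and deterministic matrix sketching. In *KDD*, 2013.

[12] R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff. Hutch++: Optimal stochastic trace estimation. In *SOSA*, 2021.

[13] E. Price and Z. Xun. Spectral guarantees for adversarial streaming PCA. In *FOCS*, 2024. arXiv:2408.10332.

[14] A. A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.*, 106(2), 1992.

[15] B. I. P. Rubinstein, B. Nelson, L. Huang, A. D. Joseph, S. Lau, S. Rao, N. Taft, and J. D. Tygar. ANTIDOTE: Understanding and defending against poisoning of anomaly detectors. In *IMC*, 2009.

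[16] V. Sharan, P. Gopalan, and U. Wieder. Efficient anomaly detection via matrix sketching. In *NeurIPS*, 2018. arXiv:1804.03065.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] D. P. Woodruff. Low rank approximation lower bounds in row-update streams. In *NIPS*, 2014.

## A Randomized Matrix Sketching

Let $k=1$. The output direction needs only constant accuracy. High accuracy is needed for the angles of the $n$ points that actually arrive, and these are cheaper to estimate.

**Lemma 16.** *For $\delta,\eta\in(0,1/2)$, there is a randomized sketch of*
$$O\big((m+\sqrt m/\delta)\log^2(1/\delta)\log(1/\eta)\big)$$
*words with the following property. Fix a weighted sequence whose covariance $\Sigma$ is gapped, with unit top eigenvector $u$, and fix a unit vector $y$. With probability at least $1-\eta$, the sketch estimates $|\langle y,u\rangle|$ to within $\delta$.*

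*Proof.* Keep a *Frequent Directions* sketch $B$ of width $\ell\ge4/\Gamma$. By Theorem 1, the residual $E=\Sigma-BB^\top$ satisfies $\|E\|_F^2\le\|E\|\operatorname{tr}E\le(\operatorname{tr}\Sigma)^2/\ell$.

Also keep $S_j\operatorname{vec}\Sigma$ for $j=1,\dots,2q$. Each $S_j$ has $m\ell$ rows, all rows are independent, and each row consists of four-wise independent signs divided by $\sqrt{m\ell}$. A row is stored as a seed of $O(\log m)$ bits. Expanding the fourth moments as in [1] shows that $\langle S_jx,S_jx'\rangle$ has mean $\langle x,x'\rangle$ and variance at most $2\|x\|^2\|x'\|^2/(m\ell)$.

From the stored data we can compute $S_j^\top S_j\operatorname{vec}E$, reshape it as a matrix, and add $BB^\top$. Write the result as $\Sigma+Z_j$. The matrices $Z_j$ are independent and have mean zero. Put $\lambda=\lambda_1(\Sigma)\ge\Gamma\operatorname{tr}\Sigma$. For unit vectors $x,x'$,
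$$\mathbb E(x^\top Z_jx')^2\le\nu^2\lambda^2,\qquad\nu^2=\frac2{\Gamma^2\ell^2m}.$$

Let $v_0$ be the unit top left singular vector of $B$, so that $\langle u,v_0\rangle^2\ge1/2$. Define $v_j=(\Sigma+Z_j)v_{j-1}/\lambda$. Then $\mathbb E\|v_j\|^2\le(1+m\nu^2)^j$, which is at most $2$ for all $j\le2q$ if $m\nu^2\le1/(4q)$. The terms on the right of
$$v_j-(\Sigma/\lambda)^jv_0=\sum_{i=1}^j(\Sigma/\lambda)^{j-i}Z_iv_{i-1}/\lambda$$
are martingale differences. So $\langle x,v_j\rangle$ has variance at most $4q\nu^2$ for each fixed unit vector $x$.

The mean of $\langle y,v_q\rangle$ is within $(1-\Gamma)^q$ of $\langle y,u\rangle\langle u,v_0\rangle$. The mean of $\langle v_0,v_{2q}\rangle$ is within the same distance of $\langle u,v_0\rangle^2$. Return
$$|\langle y,v_q\rangle|\big/\sqrt{\langle v_0,v_{2q}\rangle},$$
or $0$ if the quantity under the root is not positive. The unknown $\lambda$ cancels from this ratio.

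Take $q=\lceil K\ln(1/\delta)\rceil$ and $\ell=\lceil K\sqrt q\,(1+1/(\delta\sqrt m))\rceil$. By Chebyshev's inequality, the error is at most $\delta$ with probability $3/4$. The median of $O(\log(1/\eta))$ independent repetitions has the stated guarantee. □

We cannot simply feed this sketch with weights computed from its own answers, because its input would then depend on its random bits. We use independent sketches at levels $0,\dots,J$, with each level weighting the input of the next.

> **Algorithm 2: ChainedSketch** (processing batch $t$)
>
> **Input:** $Y_t$, the sketches of Lemma 16 at levels $0,\dots,J-1$, and a *Frequent Directions* sketch of width $\lceil12/(\Gamma\varepsilon)\rceil$ at level $J$.
>
> 1. Freeze a copy of every level.
> 2. For each $y\in Y_t$, insert $y$ at level $j$ with weight $w_y^{(j)}$. This weight is $1$ if $t=0$ or $j=0$. Otherwise it is $\varphi(\arccos\min\{\hat c,1\})$, where $\hat c$ is the estimate for $y$ from the frozen level $j-1$.
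>
> **Return:** the sketches and the top direction at level $J$.

### A.1 Analysis of Algorithm ChainedSketch

**Proposition 17.** *With suitable parameters, Algorithm ChainedSketch $\varepsilon$-tracks every $\theta$-concentrated stream of horizon at most $R$ using $\tilde O(m+\sqrt m\,R^{\max\{a-1,0\}})$ words.*

*Proof.* We may assume $R\le n$. Take $\delta$ and $F$ from Claim 12 with accuracy $\varepsilon/3$. Put $Q=2a(1+2K_2)$ and $F_j(\omega)=F(\omega)+2^{1-j}\omega^Q$. Since $H$ is $(1+2K_2)$-Lipschitz, (9) gives
$$\delta+\frac a\omega\int_1^\omega H(F_j(s))\,ds\le F(\omega)+\frac{a(1+2K_2)}{Q+1}\,2^{1-j}\omega^Q\le F_{j+1}(\omega).\tag{10}$$
Choose $J=O(\log R)$ with $2^{-J}(2R)^Q\le\varepsilon/3$. Use Lemma 16 with accuracy $\delta\sin\zeta$ and $\eta=1/(3nJ)$. The memory is as claimed.

The weighted input of level $j$ depends only on the stream and on the random bits of lower levels. By a union bound, with probability $2/3$ every query to a level whose covariance is gapped is answered accurately. On this event, we prove by induction on $j$ that
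$$|\ln(w_y^{(j)}/w_y)|\le\beta F_j(M_{s-1}/M_0)\qquad\text{for all }s\ge1,\ y\in Y_s.\tag{11}$$
The left side is always at most $\beta\pi/2$. Since $F_0\ge2$, this settles $j=0$.

Assume (11) for $j$, and let $y\in Y_{t+1}$. Apply Lemma 11 to level $j$ at time $t$, with $f_s=F_j(M_{s-1}/M_0)$. By (10),
$$\Lambda_t+\delta\le F_{j+1}(M_t/M_0).$$
If $\Lambda_t\ge\pi/2$, then (11) for level $j+1$ and this $y$ is automatic. Otherwise the covariance at level $j$ is gapped, and its top eigenvector is within $\Lambda_t$ of $u_t$. The function $\ln\varphi(\arccos(\cdot))$ is $(\beta/\sin\zeta)$-Lipschitz on $[0,1]$, because $\varphi$ is constant on $[0,\zeta]$. So $|\ln(w_y^{(j+1)}/w_y)|\le\beta(\delta+\Lambda_t)$, which proves (11).

At level $J$ we obtain $\Lambda_t\le F_{J+1}(2R)\le2\varepsilon/3$ for all $t$. The sketch at that level adds at most $\varepsilon/3$. □

When $G>m^{3/2}$, the randomized upper bound in Theorem 14 is given by Proposition 13 instead.

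### A.2 Finite Precision

For Theorem 14 we must also bound the length of a word. Round all stored numbers to multiples of $2^{-b}$ after each point.

An unrounded step of *Frequent Directions* subtracts a positive semidefinite matrix whose norm is at most $1/\ell$ times its trace. With rounding, we therefore have $\Sigma-BB^\top=E+E'$, where
$$E\succeq0,\qquad\|E\|\le\operatorname{tr}E/\ell,\qquad\operatorname{tr}E\le\operatorname{tr}\Sigma+|\operatorname{tr}E'|,\qquad\|E'\|_F\le(mn)^{O(1)}2^{-b}.$$
If $\ell=m+1$, then $E=0$. Since $\operatorname{tr}\Sigma\ge1$, the residual bounds used above change by only $(mn)^{O(1)}2^{-b}$. The same bound covers the rounding of the stored direction.

Rounding the counters in Lemma 16 changes each $Z_j$ by at most $(mn)^{O(1)}2^{-b}$. It therefore changes each $v_j$ by at most $(mn)^{O(q)}2^{-b}$. Since $1/\delta\le n^{O(1)}$ and $q=O(\log n)$, taking $b=K\log^2(mn)$ makes all these errors negligible compared with $\delta$. So words of $O(\log^2(mn))$ bits suffice.
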